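# Blow up from random initializations for gradient flow, gradient descent, and stochastic gradient descent in the training of ReLU neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing blow up results for least squares training of ReLU artificial neural networks (ANNs) assume that the risk is nearly optimal at the start or converges to its infimum. We remove these assumptions for shallow ReLU ANNs with scalar input. For every piecewise analytic target function with a jump, gradient flow, gradient descent, and stochastic gradient descent with decreasing learning rates diverge to infinity from random initializations with a small output layer, with a probability that tends to one as the width grows. For the default initialization of PyTorch the probability is asymptotically at least $e^{-\pi/12}>0.76$. For a single step function the risk also converges to zero. The proof rests on a landscape theorem: below a risk level that does not depend on the width, every critical point without degenerate neurons is a strict saddle, and the sampling noise excites one of its unstable directions.

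## 1 Introduction

Convergence theorems for gradient methods in the training of ANNs commonly assume that the parameters do not escape to infinity; see, e.g., [6, 8]. Gallon, Jentzen, and Lindner [9] showed that this assumption can fail. For shallow ReLU ANNs and a step target function, they proved that gradient flow (GF) diverges if its initial risk lies below a threshold depending on the width. Their results in discrete time assume that the risk converges to its infimum.

This leaves open whether blow up occurs in an ordinary training run, which starts at random with a large risk and uses gradient descent (GD) or stochastic gradient descent (SGD). We prove that it does, for all three methods and every piecewise analytic target function with a jump.

### 1.1 Blow up phenomena for random initializations

Let $a<b$. We call $f\colon[a,b]\to\mathbb R$ *piecewise analytic* if $[a,b]$ splits into finitely many intervals $[a,y_1],(y_1,y_2],\dots,(y_k,b]$ of positive length, on each of which $f$ agrees with a function that is real analytic near the closure of that interval. We call the discontinuity points of $f$ its *jumps*.

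An ANN of width $h$ has parameters $\theta=(u_1,\dots,u_h,v_1,\dots,v_h,c)\in\mathbb R^{3h+1}$, where $u_i\in\mathbb R^2$ holds the weight and the bias of the $i$-th hidden neuron. Write $\hat x=(x,1)$ and $y_+=\max\{y,0\}$. The realization, the residual, and the risk are
$$
N^\theta(x)=c+\sum_{i=1}^h v_i(u_i\cdot\hat x)_+,\qquad r^\theta=N^\theta-f,\qquad \mathcal L(\theta)=\int_a^b r^\theta(x)^2\,dx .
$$
Let $I_i^\theta=\{x\in[a,b]:u_i\cdot\hat x>0\}$. Let $J^\theta(x)\in\mathbb R^{3h+1}$ have the $u_i$-component $v_i\hat x\mathbb 1_{I_i^\theta}(x)$, the $v_i$-component $(u_i\cdot\hat x)_+$, and the $c$-component $1$. For a finite measure $\mu$ on $[a,b]$ put
$$
\mathcal G^\mu(\theta)=2\int r^\theta J^\theta\,d\mu ,
$$
and write $\mathcal G$ if $\mu$ is Lebesgue measure. We study the following methods.

* **GF:** $\Theta_t=\Theta_0-\int_0^t\mathcal G(\Theta_s)\,ds$.
* **GD:** $\Theta_{n+1}=\Theta_n-\gamma_n\mathcal G^{\mu_n}(\Theta_n)$, where $\mu_n$ is Lebesgue measure.
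* **SGD:** the same recursion with $\mu_n=\frac{b-a}M\sum_{j=1}^M\delta_{X_{n,j}}$. The $X_{n,j}$ are uniform on $[a,b]$ and independent of each other and of $\Theta_0$.

The learning rates are $\gamma_n=\gamma(n+1)^{-\nu}$ with $\gamma>0$ and $\nu\in[\frac9{10},1]$. A trajectory *blows up* if its Euclidean norm tends to infinity as time tends to infinity. We also use the cone
$$
\mathcal C_h=\{\theta\in\mathbb R^{3h+1}:|v_i|<\|u_i\|\text{ for all }i\}.
$$

**Theorem 1.1.** *Let $f$ be piecewise analytic with at least one jump. Let $U_1,U_2,\dots,V_0,V_1,\dots$ be independent and square integrable. Assume that the $U_i$ have a common bounded density on $\mathbb R^2$ which is positive near the origin, and that the $V_i$ have a common density on $\mathbb R$ and mean zero. Let $\alpha_h,\beta_h,\gamma^{(h)}>0$ satisfy*
$$
\sup_h\alpha_h<\infty,\qquad h\alpha_h^2\to\infty,\qquad \sup_h\frac{h\beta_h^2}{\alpha_h^2}<\infty,\qquad \gamma^{(h)}h\alpha_h^2\to0 .
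$$
*Let $\Theta^h$ be the GF, GD, or SGD process of width $h$, with $\gamma=\gamma^{(h)}$ and any batch size, started at*
$$
u_i=\alpha_hU_i,\qquad v_i=\beta_hV_i,\qquad c=\beta_hV_0 .
$$
*Let $E_h$ be the event that $\Theta_0^h\in\mathcal C_h$ and $\Theta^h$ blows up. Then, as $h\to\infty$,*

1. *it holds that $\mathbb P(\Theta^h_0\in\mathcal C_h)-\mathbb P(E_h)\to0$,*
2. *if $h\beta_h^2/\alpha_h^2\to0$, then $\mathbb P(E_h)\to1$, and*
3. *if $f$ is constant on each side of a single jump, then items 1 and 2 remain true when $E_h$ also requires that the risk converges to zero.*

In $E_h$ the width is fixed, all parameters are trained, and time tends to infinity. Item 3 is thus a global convergence result for a problem without a minimizer. For SGD the proof does not use the density of the $V_i$, so a zero output layer is allowed as well.

**Corollary 1.2.** *Let $f$ be as in Theorem 1.1. Initialize all parameters independently, uniformly on $[-1,1]$ in the hidden layer and uniformly on $[-h^{-1/2},h^{-1/2}]$ in the output layer, as PyTorch does by default. Let $h\gamma^{(h)}\to0$. Then GF, GD, and SGD satisfy $\mathbb P(E_h)\to e^{-\pi/12}>0.76$.*

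The factor $e^{-\pi/12}$ is the limiting probability of $\mathcal C_h$. Outside this cone some $u_i$ may tend to zero, where $\mathcal G$ is discontinuous. We prove nothing about such initial values, nor about constant learning rates.

### 1.2 A blow up threshold that does not depend on the width

Theorem 1.1 cannot be obtained by making the threshold in [9] uniform in $h$. For the target function of [9] there are critical points with risk $O(h^{-4/3})$; see Proposition 2.5. A uniform threshold does exist once an event of probability zero is discarded.

**Theorem 1.3.** *Let $f$ be piecewise analytic with at least one jump. There are $\varepsilon,c_0>0$, depending only on $a,b,f$, such that the following holds for all $h,\gamma,\nu,M$. Call an initial value $\theta$ admissible if $\theta\in\mathcal C_h$ and, in the case of GD and SGD, $\gamma(1+\|\theta\|^2)\le c_0$. Then the risk converges almost surely to a limit $\mathcal L_\infty$ for every admissible initial value, and*

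1. *for GF and GD and Lebesgue almost every admissible initial value, $\mathcal L_\infty<\varepsilon$ implies blow up,*
2. *for SGD and every admissible initial value, almost surely $\mathcal L_\infty<\varepsilon$ implies blow up.*

### 1.3 Literature overview

The closest result is [9, Theorem 1.1], described above. Its proof analyzes zigzag-shaped critical points through the moments of the residual between kinks, as does the classification in [3]. We start from the same moment conditions. The link between missing minimizers and diverging parameters goes back at least to [17].

Kranz, Gallon, Dereich, and Jentzen [11] prove blow up of GF for smooth activations and polynomial targets, again for sufficiently small initial risk. They observe numerically that this hypothesis seems unnecessary, and they note that their method does not cover GD or SGD. Lau [13] finds open sets of diverging initial values for smooth regression networks with a scalar bottleneck. Under the Gaussian initializations considered there, these sets have exponentially small probability in the width. That paper also treats subspace fitting, and it proves almost everywhere divergence for $C^2$ risks whose critical points are isolated strict saddles. Our risk is not $C^2$, and its critical points are not isolated. In classification with exponential-type losses, divergence is caused by the loss function itself [15].

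We borrow several techniques.

* Cone arguments for saddle avoidance belong to stable manifold theory, brought to GD in [14]. The difficulty caused by ReLU kinks on the boundary of the domain is treated for affine targets in [4].
* Avoidance of unstable points by stochastic algorithms goes back to [1, 16]. Comparing two copies of an algorithm near a saddle is an idea from [10].
* Łojasiewicz arguments for SGD appear in [6, 18]. For definable gradient flows at infinity see [7, 11].
* The Lyapunov function $\|\theta\|^2+c^2$ is adapted from [2], a cone like $\mathcal C_h$ is used in [19], and Lemma 3.2 is a lazy training estimate in the spirit of [5].

The main new ingredient is Proposition 2.4.

### 1.4 Structure of the article

Section 2 studies critical points with small risk. Section 3 shows that admissible trajectories either converge or blow up, and bounds their limiting risk. Section 4 excludes convergence to critical points with small risk and proves the results stated above.

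## 2 Critical points in the training of ANNs with ReLU activation

The main result of this section is Proposition 2.4. Its proof uses the description of piecewise affine functions in Lemma 2.2 and the expansion of the gradient in Lemma 2.3. The idea is that a steep ramp at a jump of $f$ can be stationary only if the network forms a steep zigzag elsewhere, and such a zigzag is unstable.

### 2.1 Mathematical description of ANNs

**Setting 2.1.** We use the notation of Subsection 1.1 for the rest of the article. The function $f$ is piecewise analytic, has at least one jump, and is $\Lambda$-Lipschitz on every interval free of jumps. Unless stated otherwise, $C$ denotes varying constants that depend only on $a,b,f$. Let
$$
\mathcal U=\{\theta:u_i\ne0\text{ for all }i\},\qquad F_i^\mu(\theta)=2\int_{I_i^\theta}r^\theta(x)\,\hat x\,d\mu(x),
$$
and write $F_i$ for Lebesgue measure. The components of $\mathcal G^\mu$ are
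$$
\mathcal G^\mu_{u_i}=v_iF_i^\mu,\qquad \mathcal G^\mu_{v_i}=u_i\cdot F_i^\mu,\qquad \mathcal G^\mu_c=2\int r^\theta\,d\mu, \tag{2.1}
$$
and we have
$$
\sup|r^\theta|+\sup\|J^\theta\|^2\le C(1+\|\theta\|^2). \tag{2.2}
$$
Let $w_i$ be the first coordinate of $u_i$. If $w_i\neq0$, the zero $q_i$ of $x\mapsto u_i\cdot\hat x$ is the *kink* of neuron $i$, and $\operatorname{sign}w_i$ is its *orientation*. A neuron with $v_iw_i\ne0$ is *effective* if $q_i\in(a,b)$. It is a *boundary neuron* if $q_i\in\{a,b\}$ and $I_i^\theta=\emptyset$.

A point $\theta\in\mathcal U$ is *tame* if no neuron with $v_i\ne0$ has its kink at a jump of $f$ or satisfies $I_i^\theta\supseteq(a,b)$.

### 2.2 Properties of piecewise affine functions

Consider *nodes* $a=p_0<\dots<p_{n+1}=b$ and signs $o_1,\dots,o_n\in\{\pm1\}$, and put $o_0=-1$, $o_{n+1}=1$. The *cell* $C_k=(p_k,p_{k+1})$ has length $\ell_k$ and midpoint $x_k$. Put $e_k=(o_{k+1}-o_k)/2$, and call $C_k$ *mixed* if $e_k\ne0$. The nonzero $e_k$ alternate in sign and add up to $1$.

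Let $\mathcal V\subseteq L^2([a,b])$ be the space of functions that are affine on each cell, and let $P$ be the orthogonal projection onto $\mathcal V$. For $\varphi\in\mathcal V$ let $s_k(\varphi)$ be the slope on $C_k$, and put
$$
[\varphi]_k=\varphi(p_k+)-\varphi(p_k-),\qquad \lambda(\varphi)=\sum_{k=0}^ne_ks_k(\varphi).
$$

**Lemma 2.2.** *Every $\varphi\in\mathcal V$ satisfies*
$$
\varphi(x)=\mathrm{const}+\lambda(\varphi)x+\sum_{k=1}^no_k\Big([\varphi]_k+\big(s_k(\varphi)-s_{k-1}(\varphi)\big)(x-p_k)\Big)\mathbb 1_{\{o_k(x-p_k)>0\}}. \tag{2.3}
$$
*If $g\in L^2$ is $\Lambda$-Lipschitz on $C_k$, then $|s_k(Pg)|\le\Lambda$, and $|Pg-g|\le\Lambda\ell_k$ on $C_k$.*

*Proof.* The sum in (2.3) has the same jumps and slope changes as $\varphi$, so their difference is affine. Its slope, computed on $C_0$, is $s_0+\sum_{k=1}^n\frac{1-o_k}2(s_k-s_{k-1})$. Summation by parts shows that this is $\lambda(\varphi)$.

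On $C_k$ the function $Pg$ has the same mean as $g$ and the slope $12\ell_k^{-3}\int_{C_k}(x-x_k)(g(x)-g(x_k))\,dx$. This gives both estimates. ∎

In particular, $\lambda$ vanishes on every affine function multiplied by $\mathbb 1_{\{o_k(x-p_k)>0\}}$, for $1\le k\le n$.

### 2.3 Regularity properties of the gradient

For tame $\theta$ let $H$ be the symmetric matrix given by
$$
\begin{aligned}
\langle\xi,H\zeta\rangle={}&2\int_a^b\langle J^\theta,\xi\rangle\langle J^\theta,\zeta\rangle\,dx
+\sum_{i\text{ effective}}\frac{2v_ir^\theta(q_i)}{|w_i|}(\xi_{u_i}\cdot\hat q_i)(\zeta_{u_i}\cdot\hat q_i)\\
&+\sum_{i=1}^h(\xi_{v_i}\zeta_{u_i}+\zeta_{v_i}\xi_{u_i})\cdot F_i(\theta).
\end{aligned}\tag{2.4}
$$
For a boundary neuron $i$ put $\sigma_i=2v_ir^\theta(q_i)/|w_i|$. Let $\mathbf n_i\in\mathbb R^{3h+1}$ have the $u_i$-component $\hat q_i$ and all other components zero. Since $I_i^\theta=\emptyset$, we have $H\mathbf n_i=0$.

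**Lemma 2.3.**

1. *On $\mathcal U$ the risk is $C^1$, and its gradient $\mathcal G$ is locally Lipschitz. Near a point $\theta$ with $|v_i|<2\|u_i\|$ for all $i$, the Lipschitz constant of $\mathcal G$ is at most $C(1+\|\theta\|^2)$.*
2. *Let $\theta^*$ be tame, with associated $H,\sigma_i,\mathbf n_i$. As $\theta,\theta'\to\theta^*$ we have, with $d=\theta-\theta'$,*
$$
\mathcal G(\theta)-\mathcal G(\theta')=Hd+\sum_{i\text{ boundary}}\sigma_i\big(\langle\mathbf n_i,\theta\rangle_+-\langle\mathbf n_i,\theta'\rangle_+\big)\mathbf n_i+o(\|d\|). \tag{2.5}
$$

*Proof.* We have $N^\theta-N^{\theta'}=\int_0^1\langle J^{\theta'+sd},d\rangle\,ds$, and $\theta\mapsto J^\theta\in L^2$ is continuous on $\mathcal U$. Hence $\mathcal L$ is $C^1$ on $\mathcal U$ with gradient $\mathcal G$. Let $\theta,\theta'\to\theta^*\in\mathcal U$ and write
$$
\mathcal G(\theta)-\mathcal G(\theta')=2\int(N^\theta-N^{\theta'})J^\theta+2\int r^{\theta'}(J^\theta-J^{\theta'}).
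$$
The first term is $2\int\langle J^{\theta^*},d\rangle J^{\theta^*}+o(\|d\|)$. The second term has the $c$-component $0$, the $u_i$-component $d_{v_i}F_i(\theta')+v_i\Delta_i$, and the $v_i$-component $d_{u_i}\cdot F_i(\theta')+u_i\cdot\Delta_i$, where
$$
\Delta_i=2\int\big(\mathbb 1_{I_i^\theta}-\mathbb 1_{I_i^{\theta'}}\big)r^{\theta'}\hat x\,dx .
$$

If $u_i^*\cdot\hat x$ has no zero in $[a,b]$, then eventually $\Delta_i=0$. Otherwise let $q_i\in[a,b]$ be that zero, and note that $\|u_i^*\|\le C|w_i^*|$. The zero of $u_i\cdot\hat x$ is $q_i-(u_i\cdot\hat q_i)/w_i$. So $I_i^\theta$ and $I_i^{\theta'}$ are nested and differ by an interval near $q_i$ of length at most $C\|d_{u_i}\|/\|u_i^*\|$. On that interval $|u_i\cdot\hat x|\le C\|d\|$. Therefore
$$
u_i\cdot\Delta_i=o(\|d\|),\qquad \|\Delta_i\|\le C\sup|r^{\theta'}|\,\|d_{u_i}\|/\|u_i^*\|.
$$
The second bound involves only the $i$-th block of $d$. Together with (2.2) this proves item 1 with a constant independent of $h$.

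Now let $\theta^*$ be tame. If $v_i^*=0$, then $v_i\Delta_i=o(\|d\|)$. The remaining neurons with a zero in $[a,b]$ are effective or boundary neurons, and $f$ is continuous at their kinks. For them
$$
\Delta_i=2r^{\theta^*}(q_i)\,\hat q_i\,\big(|I_i^\theta|-|I_i^{\theta'}|\big)+o(\|d\|).
$$
The length $|I_i^\theta|$ equals $\mathrm{const}+(u_i\cdot\hat q_i)/|w_i|$ in the first case and $(u_i\cdot\hat q_i)_+/|w_i|$ in the second. As $u_i\cdot\hat q_i\to0$, replacing the denominators by $|w_i^*|$ changes the difference of the lengths by $o(\|d\|)$. This proves (2.5). ∎

### 2.4 Properties of critical points with small risk

**Proposition 2.4.** *There is $\varepsilon>0$, depending only on $a,b,f$, with the following property. For every $h$, every $\theta\in\mathcal U$ with $\mathcal G(\theta)=0$ and $\mathcal L(\theta)<\varepsilon$ is tame, and $H$ has an eigenvector $\zeta$ with a negative eigenvalue such that*
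$$
\int_a^b(r^\theta)^2\langle J^\theta,\zeta\rangle^2\,dx>0 .
$$

*Proof.* Take any sequence of critical points in $\mathcal U$, of arbitrary widths, whose risks $\mathcal L$ tend to $0$. It suffices to prove the conclusion for all sufficiently late members. We suppress the index. The symbols $o$ and $O$ refer to this sequence.

Choose as interior nodes the kinks of the effective neurons, and let $o_k$ be the orientation of one effective neuron with kink $p_k$. Then $N\in\mathcal V$. Write
$$
s_k=s_k(N),\qquad A_k=s_k-s_{k-1},\qquad m=\int_a^bx\,r(x)\,dx .
$$
By (2.1) we have $\int_a^b r=0$, and $F_i=0$ whenever $v_i\neq0$. Thus $\int_a^{p_k}r\hat x\,dx=(m(1+o_k)/2,\,0)$ for $0\le k\le n+1$, and so
$$
\int_{C_k}r\,dx=0,\qquad \int_{C_k}x\,r\,dx=e_km . \tag{2.6}
$$
Since $N=Pf+Pr$, this gives
$$
N=Pf+12e_km\,\ell_k^{-3}(x-x_k)\quad\text{on }C_k. \tag{2.7}
$$
Call a cell *singular* if it contains a jump of $f$, and *regular* otherwise.

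*Step 1: the one-sided limits of $r$ at the nodes tend to zero uniformly.* Let $Y$ be the closure of one of the intervals into which the jumps divide $[a,b]$. Extend $f$ and $r$ continuously from the interior of $Y$ to $Y$. Let $p\in Y$ be a node, and let $Y'\subseteq Y$ be an interval of length $d=\mathcal L^{1/3}$ with endpoint $p$.

For consecutive nodes $p'<p''$ in $Y'$, the number $N(p')+N(p'')$ is twice the mean of $f$ over $(p',p'')$, by (2.6). Hence $|r(p')+r(p'')|\le\Lambda(p''-p')$. It follows that every node $p'\in Y'$ satisfies
$$
|r(p')|\ge|r(p)|-\Lambda d,\qquad |N(p')-f(p)|\ge|r(p)|-2\Lambda d .
$$
The nodes cut $Y'$ into intervals on which $N$ is affine, each having a node as an endpoint. An affine function with value $y$ at an endpoint of an interval has mean square at least $y^2/4$ there. Consequently
$$
\sqrt{\mathcal L}\ge\|N-f(p)\|_{L^2(Y')}-\Lambda d^{3/2}\ge\sqrt d\,\big(\tfrac12|r(p)|-2\Lambda d\big).
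$$
Thus $|r(p)|\le(2+4\Lambda)\mathcal L^{1/3}$. As $N$ is continuous, eventually no node is a jump of $f$.

*Step 2: singular cells are short ramps.* Suppose that, along a subsequence, a singular cell has length bounded below. By Step 1, $N$ is bounded at its endpoints, so $N$ has bounded slope on it. At a jump in this cell, one of the one-sided limits of $|r|$ is at least half the size of the jump. On that side $r$ is uniformly Lipschitz up to the next node or jump. Since $r$ is $o(1)$ at nodes, $|r|$ is bounded below on an interval of fixed length. This contradicts $\mathcal L\to0$.

So each singular cell $C_j$ has length $\delta=o(1)$ and contains exactly one jump, say at $p_j+\tau\delta$ with signed height $\Gamma$. Step 1 gives, uniformly in $y\in(0,1)$,
$$
r(p_j+\delta y)=\Gamma\big(y-\mathbb 1_{\{y>\tau\}}\big)+o(1).
$$
The first identity in (2.6) forces $\tau\to\frac12$. The second identity and the endpoint values then give
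$$
e_jm=\delta^2\Gamma\big(\tfrac1{12}-\tfrac18+o(1)\big)=-\frac{\Gamma\delta^2}{24}(1+o(1)),\qquad s_j=\frac\Gamma\delta(1+o(1)). \tag{2.8}
$$
In particular $m\ne0$, $m\to0$, and $m\,e_js_j<0$ for every singular cell.

Since $m\ne0$, no neuron with $v_i\ne0$ is active on all of $(a,b)$. Hence the critical point is tame. For the same reason, effective neurons with a common kink have a common orientation. Therefore
$$
N=c+\sum_{k=1}^nA_k\big(o_k(x-p_k)\big)_+,\qquad \lambda(N)=0, \tag{2.9}
$$
and $A_k$ is the sum of $v_i|w_i|$ over the effective neurons with kink $p_k$.

*Step 3: there is a steep regular cell.* Fix a singular cell $C_j$, of length $\delta$. All singular cells contribute with the same sign to $\lambda(N)=0$, so there is a regular mixed cell. Let $C_k$ be a shortest one, and put
$$
\ell=\ell_k,\qquad z=12|m|\ell^{-3},\qquad \varsigma=\operatorname{sign}(e_km).
$$
By (2.7) and Lemma 2.2, $N$ has slope at most $z+\Lambda$ in modulus on every regular cell, and
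$$
s_k=\varsigma z+O(1),\qquad r(p_k)=-\tfrac12\varsigma z\ell+O(\ell),\qquad r(p_{k+1})=\tfrac12\varsigma z\ell+O(\ell). \tag{2.10}
$$
Step 1 gives $z\ell\le o(1)+O(\ell)$. By (2.8),
$$
\delta^2/\ell^2=O(|m|/\ell^2)=O(z\ell)\le o(1)+O(\ell).
$$
If $\ell\le\sqrt\delta$, the right side is $o(1)$. Otherwise $\delta/\ell\le\sqrt\delta$. So $\delta=o(\ell)$ in either case.

There are at most $(b-a)/\ell$ regular mixed cells. Hence $\lambda(N)=0$ implies $|s_j|\le(b-a)(z+\Lambda)/\ell$. By (2.8) and $\delta=o(\ell)$ this forces $z\to\infty$, and then $\ell^3=12|m|/z\to0$. In summary,
$$
z\to\infty,\qquad \ell\to0,\qquad z\ell\to0,\qquad \delta=o(\ell). \tag{2.11}
$$

*Step 4: a test function.* For $\varphi\in\mathcal V$ that jumps only at nodes with $A_l\ne0$, let
$$
Q(\varphi)=\int_a^b\varphi^2\,dx+\sum_{l:\,[\varphi]_l\ne0}\frac{r(p_l)}{A_l}[\varphi]_l^2 .
$$
We construct $\varphi$ with $\lambda(\varphi)=0$ and $Q(\varphi)<0$.

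The cell $C_k$ and all singular cells have length $o(1)$, whereas $a$, $b$, and the jumps are fixed distinct points. So $C_k$ has a regular neighbor $C'$. Let $\ell'$ be its length, $p$ the common node, and $A$ the slope change of $N$ at $p$. Put $z'=12|m|\ell'^{-3}$ if $C'$ is mixed, and $z'=0$ otherwise. Then $0\le z'\le z$. Since the nonzero $e_l$ alternate, $N$ has slope $-\varsigma z'+O(1)$ on $C'$. Whichever endpoint of $C_k$ the node $p$ is, (2.10) gives
$$
\frac{r(p)}A=-\frac{z\ell}{2(z+z')}(1+o(1)).
$$

Let $\varphi_0$ be affine on $C_k$, with limit $1$ at $p$ and $0$ at the other endpoint. We extend it as follows.

* If $z'\le z/3$, let $\varphi_0=0$ elsewhere. Then $Q(\varphi_0)\le(\frac13-\frac38+o(1))\ell$.
* If $z'>z/3$, then $\ell\le\ell'<\frac32\ell$. Let $\varphi_0$ be affine on $C'$, with limit $-1$ at $p$ and $0$ at the other endpoint, and let it vanish elsewhere. Its jump at $p$ has size $2$, so $Q(\varphi_0)\le(\frac56-1+o(1))\ell$.

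In both cases $Q(\varphi_0)\le-\ell/24+o(\ell)$ and $|\lambda(\varphi_0)|\le2/\ell$.

We correct $\lambda$ on the much shorter cell $C_j$, using $\varphi_1=-e_j\lambda(\varphi_0)(x-p_j)\mathbb 1_{C_j}$. This function jumps only at $p_{j+1}$, by at most $2\delta/\ell$. The cell $C_{j+1}$ exists and is regular, so $|A_{j+1}|\ge|s_j|-z-\Lambda\ge|\Gamma|/(2\delta)$ by (2.8) and (2.11). Hence $Q(\varphi_1)=O(\delta^3/\ell^2)=o(\ell)$.

The functions $\varphi_0$ and $\varphi_1$ live on different cells and jump at different nodes. So $\varphi=\varphi_0+\varphi_1$ eventually satisfies $\lambda(\varphi)=0$ and $Q(\varphi)<0$. On every cell where $\varphi$ does not vanish identically, the slope of $N$ exceeds $\Lambda$ in modulus. Thus $r\ne0$ almost everywhere on these cells.

*Step 5: an unstable direction.* Define $\xi\in\mathbb R^{3h+1}$ as follows.

* If $[\varphi]_l\ne0$, put $\xi_{u_i}=(0,w_i[\varphi]_l/A_l)$ for all effective neurons with kink $p_l$.
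* For each $l$ put $\xi_{v_i}=(s_l(\varphi)-s_{l-1}(\varphi))/|w_i|$ for one effective neuron with kink $p_l$.
* Let $\xi_c$ be the constant in (2.3), and set all other components to zero.

Then $\langle J,\xi\rangle=\varphi$, by (2.3) and $\lambda(\varphi)=0$.

Let $\zeta$ be any vector and put $\psi=\langle J,\zeta\rangle$. The jump $[\psi]_l$ of $\psi$ at $p_l$ is the sum of $o_lv_i\,\zeta_{u_i}\cdot\hat p_l$ over the effective neurons with kink $p_l$. As $F_i=0$ for effective neurons, (2.4) becomes
$$
\langle\xi,H\zeta\rangle=2\int_a^b\varphi\psi\,dx+2\sum_{l:\,[\varphi]_l\ne0}\frac{r(p_l)}{A_l}[\varphi]_l[\psi]_l. \tag{2.12}
$$
In particular $\langle\xi,H\xi\rangle=2Q(\varphi)<0$. So some eigenvector $\zeta$ with a negative eigenvalue satisfies $\langle\xi,H\zeta\rangle\ne0$.

Suppose that $r\psi=0$ almost everywhere for this $\zeta$. Then $\varphi\psi=0$ almost everywhere by Step 4. Also $r(p_l)[\psi]_l=0$, because $r$ is continuous at $p_l$. So (2.12) vanishes, which is a contradiction. ∎

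### 2.5 Existence of critical points with small risk

**Proposition 2.5.** *Let $[a,b]=[0,1]$, $f=\mathbb 1_{(1/2,1]}$, and $h=2n$. There is $\theta\in\mathcal C_h$ with $\mathcal G(\theta)=0$ and $\mathcal L(\theta)\le n^{-4/3}$.*

*Proof.* By the intermediate value theorem there is $y\in(0,\frac12)$ with
$$
(1-2y)\sqrt{1+4y}=8ny^{3/2}.
$$
The left side is at most $1$, so $y\le\frac14n^{-2/3}$. Define $\ell,\delta>0$ by $2n\ell+\delta=1$ and $\delta^2(1+4y)=4y\ell^2$. Then $\delta\le\frac12n^{-4/3}$.

Take cells $C_0,\dots,C_{2n}$, with $C_n$ of length $\delta$ and the others of length $\ell$. Put $o_k=(-1)^{k+1}$, so that $e_k=(-1)^k$. Let $N\in\mathcal V$ be continuous with $N(k\ell)=(-1)^{n-k}y$ for $0\le k\le n$ and $N(1-x)=1-N(x)$. Then
$$
\lambda(N)=(-1)^n\Big(\frac{1-2y}\delta-\frac{4ny}\ell\Big)=0 .
$$
By (2.3), $N$ is realized by $2n$ neurons with these kinks and orientations. Rescaling the neurons puts $\theta$ in $\mathcal C_h$.

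The residual has mean zero on every cell. Its first moment is $(-1)^{n-k-1}y\ell^2/6$ on $C_k$ for $k\ne n$, and $-\delta^2(1+4y)/24=-y\ell^2/6$ on $C_n$. So (2.6) holds with $m=(-1)^{n-1}y\ell^2/6$. Summing over the cells in $I_i^\theta$ gives $F_i=0$ for all $i$, and thus $\mathcal G(\theta)=0$. Finally, $\mathcal L(\theta)\le y^2+\delta/4\le n^{-4/3}$. ∎

## 3 Long time behavior of GF, GD, and SGD

In this section the initial value is deterministic and admissible, and $\mathcal L_0=\mathcal L(\Theta_0)$. Lemma 3.1 fixes $c_0$ and provides a priori bounds. Lemma 3.2 estimates the limiting risk. Lemma 3.3 reduces GD and SGD to a perturbed GF, which leads to the dichotomy in Proposition 3.4.

### 3.1 A priori bounds

Put $D_i(\theta)=\|u_i\|^2-v_i^2$ and $W(\theta)=\|\theta\|^2+c^2$. Note that $\langle\nabla W(\theta),J^\theta\rangle=4N^\theta$.

Along GF each $D_i$ is constant by (2.1), and $\frac d{dt}\mathcal L=-\|\mathcal G\|^2$. Hence $\|\Theta_t-\Theta_0\|^2\le t\mathcal L_0$. By Lemma 2.3, GF started in $\mathcal C_h$ is therefore unique, exists for all times, and remains in $\mathcal C_h$.

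For GD and SGD put $t_n=\sum_{k<n}\gamma_k$ and $\rho_n=1+\|\Theta_0\|^2+t_n$. If $c_0\le\frac1{10}$, then
$$
t_n\le10\gamma n^{1/10},\qquad \gamma_n\rho_n\le2c_0(n+1)^{-4/5}. \tag{3.1}
$$

**Lemma 3.1.** *There is $c_0\in(0,\frac1{10}]$, depending only on $a,b,f$, such that GD and SGD have the following properties.*

1. *It holds that $1+\|\Theta_n\|^2\le C\rho_n$, and $\gamma_n\mathcal G$ has Lipschitz constant at most $\frac12$ near $\Theta_n$.*
2. *Almost surely, $0<\inf_nD_i(\Theta_n)\le\sup_nD_i(\Theta_n)<\infty$ for all $i$.*
3. *Almost surely, $\mathcal L(\Theta_n)$ has a limit $\mathcal L_\infty$. Moreover, $\mathbb E\mathcal L_\infty\le2\mathbb E\mathcal L(\Theta_n)\le4\mathcal L_0$ for all $n$.*
4. *It holds that $\mathbb E\|\mathcal G^{\mu_n}(\Theta_n)\|^2\le C\rho_n\mathcal L_0$ and*
$$
\mathbb E\sum_n\big(\gamma_n\|\mathcal G(\Theta_n)\|^2+\gamma_n^2\|\mathcal G^{\mu_n}(\Theta_n)\|^2\big)\le C\mathcal L_0 .
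$$

*Proof.* The constants $C$ below do not depend on $c_0$, which we decrease finitely many times. By (2.2),
$$
\|\mathcal G^{\mu_n}(\theta)\|^2\le C(1+\|\theta\|^2)\int(r^\theta)^2\,d\mu_n. \tag{3.2}
$$
Since $-8rN\le-4r^2+4f^2$, we get
$$
W(\Theta_{n+1})\le W(\Theta_n)+4\gamma_n\int f^2d\mu_n-\gamma_n\big(4-C\gamma_n(1+\|\Theta_n\|^2)\big)\int(r^{\Theta_n})^2d\mu_n .
$$
For small $c_0$, induction and (3.1) show that the bracket is nonnegative and that $1+\|\Theta_n\|^2\le C\rho_n$.

It follows that $F=F_i^{\mu_n}(\Theta_n)$ satisfies $\gamma_n\|F\|\le C\gamma_n\rho_n\le\frac14(n+1)^{-4/5}$. By (2.1),
$$
D_i(\Theta_{n+1})-D_i(\Theta_n)=\gamma_n^2\big(v_i^2\|F\|^2-(u_i\cdot F)^2\big).
$$
This lies between $-\gamma_n^2\|F\|^2D_i(\Theta_n)$ and $\gamma_n^2\|\mathcal G^{\mu_n}(\Theta_n)\|^2$. Hence $\inf_nD_i(\Theta_n)>0$, and the upper bound in item 2 will follow from item 4.

One step moves each of $u_i$ and $v_i$ by at most $\|u_i\|/4$. So $|v_i|<2\|u_i\|$ holds on the segment from $\Theta_n$ to $\Theta_{n+1}$. By Lemma 2.3, $\mathcal G$ has local Lipschitz constant at most $C\rho_n$ there, which completes item 1. Taylor's formula and (3.2) now give
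$$
\mathbb E\big[\mathcal L(\Theta_{n+1})\mid\Theta_0,\dots,\Theta_n\big]\le(1+C\gamma_n^2\rho_n^2)\mathcal L(\Theta_n)-\gamma_n\|\mathcal G(\Theta_n)\|^2 .
$$
For small $c_0$ we have $\prod_n(1+C\gamma_n^2\rho_n^2)\le2$. The supermartingale convergence theorem and Fatou's lemma give item 3. Summing the last display and using (3.1) and (3.2) gives item 4. ∎

### 3.2 Estimates for the limiting risk

**Lemma 3.2.** *Let $\omega\in\mathbb R^h$ and $T\ge1$. Put $g^\theta(x)=\sum_i\omega_i(u_i\cdot\hat x)_+$ and $R(\theta)=\|v-\omega\|^2+c^2$. Then all three methods satisfy*
$$
\mathbb E\mathcal L_\infty\le4\|f-g^{\Theta_0}\|_{L^2}^2+C\Big(\frac{R(\Theta_0)+\mathcal L_0}T+\|\omega\|^2T\mathcal L_0\Big).
$$

*Proof.* We have $\|g^\theta-g^{\Theta_0}\|_{L^2}\le C\|\omega\|\|\theta-\Theta_0\|$ and
$$
\langle\nabla R(\theta),\mathcal G(\theta)\rangle=4\int r^\theta(N^\theta-g^\theta)\ge2\mathcal L(\theta)-2\|f-g^\theta\|_{L^2}^2 .
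$$
For GD and SGD choose $n$ with $T\le t_n\le2T$. Split the increments into drift and martingale parts. Item 4 of Lemma 3.1 then gives $\mathbb E\|\Theta_k-\Theta_0\|^2\le CT\mathcal L_0$ for $k\le n$. Summing the expected increments of $R$ and using items 3 and 4 yields
$$
t_n\mathbb E\mathcal L_\infty\le2\sum_{k<n}\gamma_k\mathbb E\mathcal L(\Theta_k)\le R(\Theta_0)+C\mathcal L_0+2t_n\max_{k<n}\mathbb E\|f-g^{\Theta_k}\|_{L^2}^2 .
$$
This implies the claim. For GF, integrate $\frac d{dt}R(\Theta_t)$ over $[0,T]$ instead. ∎

### 3.3 Convergence or blow up

**Lemma 3.3.** *For GD and SGD there exist, almost surely, $K,t_*\ge1$ and a locally Lipschitz path $Y\colon[t_*,\infty)\to\mathcal U$ with*
$$
\|\dot Y_t+\mathcal G(Y_t)\|\le Kt^{-2}\quad\text{for almost every }t. \tag{3.3}
$$
*Moreover, $Y_t-\Theta_n$, $\mathcal L(Y_t)-\mathcal L(\Theta_n)$, and $D_i(Y_t)-D_i(\Theta_n)$ tend to zero as $n\to\infty$, uniformly in $t\in[t_n,t_{n+1}]$.*

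*Proof.* The vectors $Z_k=\mathcal G^{\mu_k}(\Theta_k)-\mathcal G(\Theta_k)$ are martingale differences with $\mathbb E\|Z_k\|^2=O(k^{1/10})$. Since $\frac23-\frac95+\frac1{10}<-1$, the series $\sum_kk^{1/3}\gamma_kZ_k$ converges almost surely. Summation by parts gives $\sum_{k\ge n}\gamma_kZ_k=O(n^{-1/3})$.

Put $Y_{t_n}=\Theta_n-\sum_{k\ge n}\gamma_kZ_k$ and interpolate linearly. Then $\dot Y_t=-\mathcal G(\Theta_n)$ on $(t_n,t_{n+1})$. Within distance $1$ of $\Theta_n$ we have $\|\theta\|=O(n^{1/20})$, and $\|\mathcal G(\theta)\|=O(n^{3/20})$ by (2.2). So $\|Y_t-\Theta_n\|=O(n^{-1/3})$, and the three differences tend to zero.

By item 2 of Lemma 3.1, $|v_i|<2\|u_i\|$ holds on the segment from $\Theta_n$ to $Y_t$ for large $n$. Lemma 2.3 bounds the left side of (3.3) by $O(n^{1/10-1/3})$. This is $O(t^{-2})$, because $t=O(n^{1/10})$. ∎

For GF we put $Y=\Theta$ and $K=t_*=1$.

We use the following form of the Łojasiewicz inequality, due to Kurdyka and Parusiński; see [12, Theorem ŁI]. *If $g$ is a globally subanalytic $C^1$ function on a bounded open subset of a Euclidean space, then there are $c,\rho>0$ and $\vartheta\in[0,1)$ such that $\|\nabla g\|\ge c|g|^\vartheta$ wherever $0<|g|<\rho$.* No regularity at the boundary is required.

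**Proposition 3.4.** *For all three methods, almost surely,*
$$
\int_{t_*}^\infty\frac{\|\mathcal G(Y_t)\|+\|\dot Y_t\|}{1+\|Y_t\|^2}\,dt<\infty, \tag{3.4}
$$
*and $\Theta$ either blows up or converges to a critical point in $\mathcal U$.*

*Proof.* The endpoints of the intervals $I_i^\theta$ are semialgebraic in $\theta$, and the primitives of $f$ and $xf$ are piecewise analytic. Hence $\mathcal L$ is globally subanalytic.

Fix a trajectory. Apply the inequality above to $\mathcal L-\mathcal L_\infty$ on $\mathcal U\cap\{\|\theta\|<2\}$, and to $y\mapsto\mathcal L(y/\|y\|^2)-\mathcal L_\infty$ on $\mathcal U\cap\{\|y\|<1\}$. At $y=\theta/\|\theta\|^2$ the gradient of the second function has norm $\|\theta\|^2\|\mathcal G(\theta)\|$. After increasing the exponent we obtain $\vartheta\in[\frac23,1)$ and $c>0$ such that
$$
(1+\|\theta\|^2)\|\mathcal G(\theta)\|\ge c|\mathcal L(\theta)-\mathcal L_\infty|^\vartheta
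$$
whenever $\theta\in\mathcal U$ and $\mathcal L(\theta)$ is close to $\mathcal L_\infty$.

Put $S(t)=\|\mathcal G(Y_t)\|+Kt^{-2}$ and $E(t)=\mathcal L(Y_t)-\mathcal L_\infty+K^2t^{-3}$. By (3.3) we have $\|\dot Y\|\le S$ and $\dot E\le-S^2/4$. Since $E\to0$, the function $E$ is positive. For large $t$ we have $E^\vartheta\le C'(1+\|Y\|^2)S$, with $C'$ depending on the trajectory. Therefore
$$
-\frac d{dt}E^{1-\vartheta}\ge\frac{1-\vartheta}{4C'}\,\frac S{1+\|Y\|^2},
$$
which proves (3.4).

Thus $Y$ has finite length in the spherical metric and converges in $\mathbb R^{3h+1}\cup\{\infty\}$. So does $\Theta$. A finite limit lies in $\mathcal U$ because each $D_i$ stays bounded away from zero. It is critical by (3.4) and the continuity of $\mathcal G$ on $\mathcal U$. ∎

## 4 Blow up phenomena for GF, GD, and SGD

It remains to exclude convergence to the points in Proposition 2.4. The gradient need not be $C^1$ near these points, so we work with the cone inequality in Lemma 4.1. It is applied to GF and GD in Proposition 4.2 and to SGD in Proposition 4.3. Proposition 4.4 treats step functions, and Subsection 4.3 concludes.

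### 4.1 Avoidance of critical points with small risk

Fix $h,\gamma,\nu,M$. Let $\mathcal S$ be the set of critical points in $\mathcal U$ with risk below the number $\varepsilon$ from Proposition 2.4.

**Lemma 4.1.** *Let $\theta^*\in\mathcal S$, and let $\Pi\ne0$ be the orthogonal projection onto the negative spectral subspace of $H$. There are $\eta\in(0,1]$, numbers $\kappa,\kappa'>0$, an open ball $B\subseteq\mathcal U$ around $\theta^*$ on which $\mathcal G$ is Lipschitz, and a Borel set $B'\subseteq B$ with the following properties, where*
$$
\Phi(d)=\|\Pi d\|^2-\eta\|d-\Pi d\|^2 .
$$

1. *For $\theta,\theta'\in B'$ and $d=\theta-\theta'$ it holds that $-\langle\nabla\Phi(d),\mathcal G(\theta)-\mathcal G(\theta')\rangle\ge\kappa\Phi(d)+\kappa'\|d\|^2$.*
2. *For SGD and $\theta\in B$ it holds that $\mathbb E\,\Phi(\mathcal G^{\mu_0}(\theta)-\mathcal G(\theta))\ge\kappa'$.*
3. *Every trajectory of the three methods that converges to a critical point in $B$ eventually stays in $B'$.*

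*Proof.* For SGD, Proposition 2.4 gives
$$
\mathbb E\|\Pi\mathcal G^{\mu_0}(\theta^*)\|^2=\frac{4(b-a)}M\int(r^{\theta^*})^2\|\Pi J^{\theta^*}\|^2\,dx>0 .
$$
So the expectation in item 2 is positive at $\theta^*$ if $\eta$ is small. It is continuous on $\mathcal U$ by dominated convergence. This gives item 2 for small $B$ and $\kappa'$.

Let $B'$ consist of those $\theta\in B$ with $\langle\mathbf n_i,\theta\rangle\le0$ for all boundary neurons $i$ of $\theta^*$ with $\sigma_i<0$. Let $\kappa$ be the least modulus of a negative eigenvalue of $H$. Then
$$
-\langle\nabla\Phi(d),Hd\rangle\ge2\kappa\|\Pi d\|^2\ge\kappa\Phi(d)+\kappa\eta\|d\|^2 .
$$
Since $H\mathbf n_i=0$, we have $-\langle\nabla\Phi(d),\mathbf n_i\rangle=2\eta\langle\mathbf n_i,d\rangle$. Hence the boundary terms in (2.5) with $\sigma_i\ge0$ contribute nonnegatively. Those with $\sigma_i<0$ vanish on $B'$. Shrinking $B$ and $\kappa'$ absorbs the remainder in (2.5) and proves item 1.

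Now let $\sigma_i<0$. If $B$ is small, then $v_ir^\theta(x)\,\hat x\cdot\hat q_i<0$ for all $\theta\in B$ and $x\in I_i^\theta$, because such $x$ are close to $q_i$. Thus $\langle\mathbf n_i,\mathcal G^\mu(\theta)\rangle\le0$ for every $\mu$. For Lebesgue measure the inequality is strict if $\langle\mathbf n_i,\theta\rangle>0$. Along a trajectory as in item 3, $\langle\mathbf n_i,\Theta\rangle$ is therefore eventually nondecreasing and has a nonpositive limit. This proves item 3. ∎

By item 1 and the Lipschitz continuity of $\mathcal G$ on $B$, all large $k$ and all $\theta,\theta'\in B'$ satisfy
$$
\Phi\big(d-\gamma_k(\mathcal G(\theta)-\mathcal G(\theta'))\big)\ge(1+\kappa\gamma_k)\Phi(d)+\tfrac12\kappa'\gamma_k\|d\|^2. \tag{4.1}
$$
Countably many of the balls $B$ cover $\mathcal S$. By item 3, it suffices in the next two proofs to consider trajectories that stay in one fixed set $B'$ from one fixed large integer time onward.

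**Proposition 4.2.** *For GF and GD, the admissible initial values whose trajectories converge to a point of $\mathcal S$ form a Lebesgue null set.*

*Proof.* Let $\Omega$ be the set of points whose trajectories, started at the fixed time, stay in $B'$ forever. Let $\theta,\theta'\in\Omega$. If $\Phi(\theta-\theta')>0$, then $\Phi$ of the difference of the two trajectories tends to infinity. For GF this follows from item 1 of Lemma 4.1, and for GD from (4.1) and $\sum_k\gamma_k=\infty$. This is impossible, since $B$ is bounded.

Hence $\Phi(\theta-\theta')\le0$. So $\Omega$ is a Lipschitz graph over a subset of the proper subspace $\ker\Pi$, and is a null set.

The map from the initial value to the state at the fixed time is bi-Lipschitz near every admissible initial value. For GF this follows from Lemma 2.3 and Gronwall's inequality, and for GD from item 1 of Lemma 3.1. The admissible initial values mapped into $\Omega$ therefore form a null set. ∎

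**Proposition 4.3.** *For SGD and every admissible initial value, the probability of convergence to a point of $\mathcal S$ is zero.*

*Proof.* In this proof constants may depend on all fixed data, but not on $n$ or $\theta$. Start two independent copies of SGD at a large step $n$ from the same point $\theta\in B'$. Let $d_k$ be their difference, and let $\tau$ be the first step at which one of them lies outside $B'$. Put
$$
\Delta_k=\Phi(d_{k+1})-(1+\kappa\gamma_k)\Phi(d_k),
$$
and write $\mathbb E_k$ for expectation given both copies up to step $k$.

The two noise terms are conditionally independent and centered, and they are bounded on $B$. So (4.1) and item 2 of Lemma 4.1 give, on $\{k<\tau\}$,
$$
\mathbb E_k\Delta_k\ge\tfrac12\kappa'\gamma_k(\|d_k\|^2+\gamma_k),\qquad |\Delta_k|\le C\gamma_k(\|d_k\|+\gamma_k).
$$
Let $\pi_k=\prod_{j=n}^{k-1}(1+\kappa\gamma_j)^{-1}$ and $s=\epsilon/\gamma_n$, where $\epsilon>0$ is a small constant. Then $s\gamma_k\le\epsilon$ for $k\ge n$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we obtain on $\{k<\tau\}$ that
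$$
\mathbb E_ke^{-s\pi_{k+1}\Delta_k}\le1-\big(\tfrac12\kappa'-2C^2\epsilon\big)s\pi_{k+1}\gamma_k(\|d_k\|^2+\gamma_k)\le\exp\big(-\tfrac14\kappa's\pi_{k+1}\gamma_k^2\big).
$$
Since $\pi_{k+1}\Delta_k=\pi_{k+1}\Phi(d_{k+1})-\pi_k\Phi(d_k)$, the process
$$
\exp\Big(-s\pi_k\Phi(d_k)+\tfrac14\kappa's\sum_{j=n}^{k-1}\pi_{j+1}\gamma_j^2\Big),\qquad k\ge n,
$$
stopped at $\tau$, is a nonnegative supermartingale starting at $1$. On $\{\tau=\infty\}$ we have $\pi_k\Phi(d_k)\to0$, because $\pi_k\to0$ and $B$ is bounded. Fatou's lemma gives
$$
\mathbb P(\tau=\infty)\le\exp\Big(-\frac{\kappa'\epsilon}{4\gamma_n}\sum_{j\ge n}\pi_{j+1}\gamma_j^2\Big).
$$

For $n\le j\le2n$ we have $\gamma_j\ge\gamma_n/2$, and these $\gamma_j$ add up to at least $\gamma/2$. As $\kappa\gamma_j\pi_{j+1}=\pi_j-\pi_{j+1}$, it follows that
$$
\frac1{\gamma_n}\sum_{j=n}^{2n}\pi_{j+1}\gamma_j^2\ge\frac{1-\pi_{2n+1}}{2\kappa}\ge\frac\gamma{4+2\kappa\gamma}.
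$$
By independence, one copy stays in $B'$ forever with probability at most some $p<1$, uniformly in $\theta$ and in large $n$.

Let $A$ be the event that the original process stays in $B'$ from the fixed time onward. The Markov property gives $\mathbb P(A\mid\Theta_0,\dots,\Theta_n)\le p$ for all large $n$. By Lévy's zero–one law these conditional probabilities converge to $\mathbb 1_A$. Hence $\mathbb P(A)=0$. ∎

### 4.2 Convergence of the risk for step functions

**Proposition 4.4.** *Let $f=f_0+\Gamma\mathbb 1_{(y,b]}$ with $f_0\in\mathbb R$, $\Gamma\ne0$, and $y\in(a,b)$. For all three methods and every admissible initial value, almost surely blow up implies $\mathcal L_\infty=0$.*

*Proof.* Fix $\delta,D>0$. In this proof constants may also depend on $h,\delta,D$. We claim that
$$
-\int rN\le C\|\mathcal G(\theta)\|\qquad\text{whenever }\mathcal L(\theta)\ge\delta\text{ and }\max_iD_i(\theta)\le D. \tag{4.2}
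$$
Assume this for the moment, and let $\mathcal L_\infty>0$. By Lemmas 3.1 and 3.3, (4.2) applies to $Y_t$ for large $t$ and suitable $\delta,D$. Since $\langle\nabla W,\mathcal G\rangle=8\int rN$, (3.3) gives
$$
\frac d{dt}\log\big(1+W(Y_t)\big)\le\frac{C\|\mathcal G(Y_t)\|}{1+\|Y_t\|^2}+CKt^{-2}.
$$
By (3.4) the trajectory is bounded, which proves the proposition.

To prove (4.2), call neuron $i$ *large* if $|v_i|\ge1$. Let $\mathcal T$ be spanned by $1$ and by the functions $\mathbb 1_{I_i}$ and $x\mathbb 1_{I_i}$ for large $i$. Call $\varphi\in\mathcal T$ *controlled* if it is a combination of these functions with coefficients bounded by a constant. By (2.1), controlled functions satisfy $|\int r\varphi|\le C\|\mathcal G\|$. Put $\delta'=\frac12\min\{\delta/\Gamma^2,y-a,b-y\}$.

Suppose first that a large neuron has its kink within $\delta'$ of $y$. Moving the jump of $f$ to that kink gives a controlled $\varphi$ with $\|f-\varphi\|_{L^2}^2\le\mathcal L$. Then
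$$
-\int rN=-\mathcal L-\int r(f-\varphi)-\int r\varphi\le C\|\mathcal G\|.
$$

Suppose now that there is no such neuron. Let $N_0$ be the sum of the terms $v_i(u_i\cdot\hat x)_+$ over the neurons that are not large. These neurons satisfy $\|u_i\|^2\le1+D$. So $N_0$ has bounded values and slopes, and $|\int rN_0|\le C\|\mathcal G\|$ by (2.1). Put $N_1=N-N_0\in\mathcal T$ and $g=f-N_0$, and let $\varphi$ be the orthogonal projection of $g$ onto $\mathcal T$. Since $r=N_1-g$,
$$
\int rN_1=\|N_1-\varphi\|_{L^2}^2+\int r\varphi\ge\int r\varphi .
$$
It thus suffices to show that $\varphi$ is controlled.

Apply Subsection 2.2 with the kinks of the large neurons in $(a,b)$ as nodes, each with the orientation of one such neuron. The function $Pg$ has bounded values and slopes. On cells not containing $y$ this follows from Lemma 2.2, and the cell containing $y$ has length at least $\delta'$. There are two cases.

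* Some large neuron is active on all of $(a,b)$, or two large neurons have the same interior kink and opposite orientations. Then the function $x$ is controlled. By (2.3), $\mathcal T=\mathcal V$, and $\varphi=Pg$ is controlled.
* Otherwise (2.3) shows that $\mathcal T=\ker\lambda$. On $\mathcal V$ the functional $\lambda$ is the inner product with $\chi=\sum_k12e_k\ell_k^{-3}(x-x_k)\mathbb 1_{C_k}$. Hence $\varphi=Pg-\lambda(Pg)\chi/\lambda(\chi)$. Since $\lambda(\chi)=12\sum_ke_k^2\ell_k^{-3}$, the slopes of $\chi/\lambda(\chi)$ are at most $1$ in modulus. So $\varphi$ has bounded values and slopes, and it is controlled by (2.3). ∎

### 4.3 Proofs of the main results

*Proof of Theorem 1.3.* Take $\varepsilon$ from Proposition 2.4 and $c_0$ from Lemma 3.1. The limit $\mathcal L_\infty$ exists by Subsection 3.1. By Proposition 3.4, a trajectory with $\mathcal L_\infty<\varepsilon$ that does not blow up converges almost surely to a point of $\mathcal S$. Propositions 4.2 and 4.3 now give items 1 and 2. ∎

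*Proof of Theorem 1.1.* Let $\mathcal A_h$ be the event that $\Theta_0^h$ is admissible. Since $\mathbb E(1+\|\Theta^h_0\|^2)=O(h\alpha_h^2)$, Markov's inequality gives $\mathbb P(\Theta_0^h\in\mathcal C_h)-\mathbb P(\mathcal A_h)\to0$.

The functions $g_\psi(x)=\mathbb E[\psi(U_1)(U_1\cdot\hat x)_+]$, with $\psi$ bounded and measurable, form a dense subspace of $L^2([a,b])$. Indeed, if $g$ is orthogonal to all of them, then $\int g(x)(u\cdot\hat x)_+\,dx=0$ for almost all $u$ near the origin. By continuity and homogeneity this holds for all $u$. So $g$ is orthogonal to all continuous piecewise affine functions, and $g=0$.

Fix $\psi$. We apply Lemma 3.2 conditionally on $\Theta_0^h$, with
$$
\omega_i=\frac{\psi(U_i)}{h\alpha_h},\qquad T=(h\alpha_h^2)^{1/2}.
$$
Then $\|\omega\|\le\sup|\psi|/T$. The function $g^{\Theta_0^h}$ is an average of $h$ independent, identically distributed functions with mean $g_\psi$, so $\mathbb E\|g^{\Theta_0^h}-g_\psi\|_{L^2}^2=O(1/h)$. Since the $V_i$ are centered and $h\beta_h^2$ and $\alpha_h$ are bounded, $\mathbb E\mathcal L(\Theta_0^h)$ and $\mathbb ER(\Theta_0^h)$ are bounded. Therefore
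$$
\limsup_{h\to\infty}\mathbb E[\mathcal L_\infty\mathbb 1_{\mathcal A_h}]\le4\|f-g_\psi\|_{L^2}^2 .
$$
By density the left side is zero. As $\varepsilon$ does not depend on $h$, we get $\mathbb P(\mathcal A_h\cap\{\mathcal L_\infty\ge\varepsilon\})\to0$. The law of $\Theta_0^h$ has a density, so Theorem 1.3 proves item 1.

If the density of $U_1$ is bounded by $\varrho$, then
$$
\mathbb P(\Theta_0^h\notin\mathcal C_h)\le h\,\mathbb P\big(\alpha_h\|U_1\|\le\beta_h|V_1|\big)\le\pi\varrho\,\mathbb E[V_1^2]\,\frac{h\beta_h^2}{\alpha_h^2}.
$$
This proves item 2. Item 3 follows from Proposition 4.4. ∎

*Proof of Corollary 1.2.* Apply Theorem 1.1 with $U_i$ uniform on $[-1,1]^2$, $V_i$ uniform on $[-1,1]$, $\alpha_h=1$, and $\beta_h=h^{-1/2}$. Here $\mathbb P(\|U_1\|\le h^{-1/2}|V_1|)=\pi/(12h)$. Hence $\mathbb P(\Theta_0^h\in\mathcal C_h)=(1-\frac\pi{12h})^h\to e^{-\pi/12}$. ∎
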